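# Persistent Convex Examples for Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most of the counterexamples of Borwein and Zhu to subdifferential calculus are built from two closed subspaces with dense, non-closed sum. We ask whether such a pair can survive when one subspace is moved by a generic automorphism. In $\ell_2(E)$ some pair survives if and only if the Banach space $E$ is not isomorphic to a Hilbert space. Being non-Hilbertian is also the exact criterion for subspaces of $\ell_2$-sums of finite dimensional spaces, for weak Hilbert spaces and for separable twisted Hilbert spaces. No pair survives in $\ell_p$ $(1\le p<\infty)$ or $c_0$.

*Keywords:* Subdifferential calculus, extremal principle, quasi-complements, semi-Fredholm operators, asymptotically Hilbertian spaces

*Mathematics Subject Classification:* 49J52, 46B20, 46C15, 47A53

## 1. Introduction

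The finite dimensional rules of subdifferential calculus extend to infinite dimensions under Lipschitz or compactness assumptions (see e.g. [17]). Borwein and Zhu [3] showed that these assumptions cannot simply be dropped. Their main device is a pair of *proper quasi-complements*: closed subspaces $M_1,M_2$ with $M_1\cap M_2=\{0\}$ whose sum is dense but not closed. They construct such a pair in every infinite dimensional separable Banach space, and it defeats the sum rule, the multiplier rule, the coderivative rules and the extremal principle at once. The construction depends on a delicate alignment of the two subspaces. Is this alignment essential, or can the example remain an example when one subspace is moved into general position?

Two earlier results suggest that the alignment is essential. In finite dimensions, the linear image of a closed convex cone is closed for a generic linear map (Borwein and Moors [2]), and the same holds for closed convex sets (Dinh and Pham [6]). In Hilbert space the one-sided invertible operators are dense [8], which disposes of every pair of subspaces. We show that the answer depends on the geometry of the space, and that in several large classes it singles out Hilbert space. We begin with the terminology.

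Spaces are real and subspaces are closed. We write $B_X$ for the unit ball of $X$, $L(X)$ for its bounded operators with the norm topology, and $GL(X)$ for the open set of invertible ones. A space is *Hilbertian* if it is isomorphic to a Hilbert space, and $d(X)\in[1,\infty]$ is its Banach–Mazur distance from a Hilbert space. We have $d(X)=d(X^*)$, and $d(X)$ is the supremum of $d(F)$ over finite dimensional $F\subset X$ [11]. Until Section 6.2, the symbols $\partial$, $\partial^\infty$ and $N(C,x)$ are those of convex analysis, and $\delta_C$ is the indicator function of $C$.

**Definition 1.1.** A pair $(M_1,M_2)$ of subspaces of $X$ is *persistent* if $AM_1$ and $M_2$ are proper quasi-complements for all $A$ in a residual subset of $GL(X)$. The space $X$ is *generically regular* if, for every pair of subspaces, $AM_1+M_2$ is closed for all $A$ in a dense open subset of $GL(X)$.

By Baire's theorem a generically regular space has no persistent pair. Our main result is the following.

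**Theorem 1.2.** *Let $X$ be one of the following:*

(a) *$\ell_2(E)$, where $E$ is any Banach space;*

(b) *a subspace of an $\ell_2$-sum of finite dimensional spaces;*

(c) *a weak Hilbert space in the sense of Pisier [18];*

(d) *a separable twisted Hilbert space, that is, a separable space with a Hilbertian subspace whose quotient is Hilbertian.*

*If $X$ is Hilbertian, it is generically regular. Otherwise it contains a persistent pair.*

Some restriction on $X$ is needed, as the first half of the next statement shows.

**Theorem 1.3.** *Let $1\le p<\infty$. The spaces $\ell_p$ and $c_0$ are generically regular. For $E\ne\{0\}$, the space $L_p(0,1;E)$ contains a persistent pair unless $p=2$ and $E$ is Hilbertian.*

**Remark 1.4.** (a) The substance lies in parts (a) and (b) of Theorem 1.2. In a space of type (b) every infinite dimensional subspace contains a complemented copy of $\ell_2$, so one cannot use totally incomparable spaces, as we do in $L_p$. The key is Lemma 5.1, which builds inside $\ell_2(E)$ spaces that are far from Euclidean although all their low dimensional subspaces are nearly Euclidean.

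(b) Theorem 1.2(a) has the same form as the theorem of Komorowski and Tomczak-Jaegermann [14], which recognizes Hilbertian spaces $E$ by unconditional structure in the subspaces of $\ell_2(E)$.

(c) We consider only the subspace examples of [3]. The compact example [3, Example 4.3] has a singleton as one of its sets and is unaffected by automorphisms.

## 2. Calculus for pairs of subspaces

For subspaces $M_1,M_2$ of $X$ we have $N(M_i,0)=M_i^\perp$. The following facts are standard; for (b) see [5, Theorem 2.16].

**Lemma 2.1.** (a) *The qualification condition $N(M_1,0)\cap(-N(M_2,0))=\{0\}$ holds if and only if $M_1+M_2$ is dense.*

(b) *The rule $N(M_1\cap M_2,0)=N(M_1,0)+N(M_2,0)$ holds if and only if $M_1+M_2$ is closed.*

(c) *The origin is a local extremal point of $(M_1,M_2)$ if and only if $M_1+M_2\neq X$.*

Thus, when the sum is closed, both the intersection rule and the extremal principle hold for the pair. Persistent pairs behave in the opposite way.

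**Example 2.2.** Let $(M_1,M_2)$ be persistent and let $A$ lie in the corresponding residual set. Choose $v\notin(AM_1)^\perp+M_2^\perp$ and put $f_1:=\delta_{AM_1}$ and $f_2:=\delta_{M_2}-v$. Then $f_1+f_2=\delta_{\{0\}}$ and
$$\partial^\infty f_1(0)\cap(-\partial^\infty f_2(0))=\{0\},\qquad 0\in\partial(f_1+f_2)(0),\qquad 0\notin\partial f_1(0)+\partial f_2(0).$$
Moreover, $0$ is an extremal point of $(AM_1,M_2)$ at which the two sets have no nonzero opposite normals. The constructions in [3, Examples 2.7, 3.3 and 3.5] use only the quasi-complement property, so they also apply for every such $A$.

To find persistent pairs we pass to operators. Let $R$ be a bounded surjection of $X$ onto a Banach space $Y$ with kernel $M_2$, and set
$$T_A:=RA|_{M_1}:M_1\to Y\qquad(A\in L(X)).$$
Then $AM_1+M_2=R^{-1}(\operatorname{ran}T_A)$. For invertible $A$, therefore, $AM_1$ and $M_2$ are proper quasi-complements exactly when $T_A$ is injective with dense, non-closed range.

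An operator $T$ is *semi-Fredholm* if $T$ or $T^*$ is bounded below on a subspace of finite codimension. Such operators have closed range and form an open set. The second alternative means that $\operatorname{ran}T$ has finite codimension, and each alternative is preserved by compact perturbations (see [13, Chapter IV]).

**Lemma 2.3.** *Suppose that $M_1^*$ and $Y$ are separable and that no $T_A$, $A\in L(X)$, is semi-Fredholm. Then $(M_1,M_2)$ is persistent.*

**Proof.** For $y\in Y$, $m^*\in M_1^*$ and $\varepsilon>0$, the sets
$$O(y,\varepsilon):=\{A:\operatorname{dist}(y,\operatorname{ran}T_A)<\varepsilon\},\qquad O'(m^*,\varepsilon):=\{A:\operatorname{dist}(m^*,\operatorname{ran}T_A^*)<\varepsilon\}$$
are open in $L(X)$. We show that they are dense. Fix $A$ and $\delta>0$.

Since $T_A$ is not bounded below, there is a unit vector $x\in M_1$ with $\|T_Ax\|<\delta\varepsilon$. Take a unit functional $x^*$ with $\langle x^*,x\rangle=1$ and a vector $w$ with $Rw=y$. The operator $A':=A+\delta\langle x^*,\cdot\rangle w$ satisfies $\|T_{A'}(x/\delta)-y\|<\varepsilon$ and $\|A'-A\|=\delta\|w\|$.

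Since $R^*$ is bounded below and $T_A^*$ is not, there is $y^*$ with $\|R^*y^*\|=2$ and $\|T_A^*y^*\|<\delta\varepsilon$. Take $w\in B_X$ with $\langle y^*,Rw\rangle=1$ and a norm preserving extension $x^*$ of $m^*$. Now $A':=A+\delta\langle x^*,\cdot\rangle w$ satisfies $\|T_{A'}^*(y^*/\delta)-m^*\|<\varepsilon$ and $\|A'-A\|\le\delta\|m^*\|$.

By separability, $T_A$ and $T_A^*$ both have dense range for a residual set of $A$. Such a $T_A$ is injective. Its range is not closed, since it is not semi-Fredholm. $\square$

**Remark 2.4.** "Residual" cannot be improved to "all $A$ near the identity". In the second step above, subtract from $A$ the operator $\langle x^*,\cdot\rangle w$, where $x^*$ is now a norm preserving extension of $T_A^*y^*$. This arbitrarily small change makes $T_{A'}^*y^*=0$ and so destroys the qualification condition. Non-closedness, however, can hold on a whole neighbourhood.

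**Example 2.5.** Let $X=L_1(0,1)$, let $r_n$ be the Rademacher functions, and put
$$M_1:=\operatorname{cl\,span}\{r_n\},\qquad M_2:=\Big\{x:\int xr_n=0\ \text{ for all }n\Big\}.$$
The operator $Rx:=(\int xr_n)_n$ maps $X$ onto $c_0$, because $R^*:\ell_1\to L_\infty$ is an isometry. By Khintchine's inequality $M_1$ is Hilbertian. Since $c_0$ has no infinite dimensional reflexive subspace, every operator $M_1\to c_0$ with closed range has finite rank. So the pair is persistent by Lemma 2.3.

If $\|A-I\|<1$, then $\|T_Ar_n\|\ge1-\|A-I\|$ while $r_n\to0$ weakly. Hence $T_A$ has infinite rank, and $AM_1+M_2$ is non-closed for *every* such $A$.

## 3. Spaces in which the examples disappear

This section uses only standard perturbation arguments. The one for $\ell_p$ is of the kind used for perturbation classes in [7].

**Proposition 3.1.** *Hilbertian spaces, $\ell_p$ $(1\le p<\infty)$ and $c_0$ are generically regular.*

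**Proof.** It suffices to show that the open set of $A$ for which $T_A$ is semi-Fredholm is dense in $L(X)$.

Let $X$ be a Hilbert space and let $R$ be the orthogonal projection onto the orthogonal complement of $M_2$. Extend the partial isometry in the polar decomposition of $T_A$ maximally. This gives $T_A=U|T_A|$, where $U$ is an isometry or a co-isometry. Let $P$ be the orthogonal projection onto $M_1$. For $\varepsilon>0$ and $A':=A+\varepsilon UP$, the operator $T_{A'}=U(|T_A|+\varepsilon I)$ is bounded below or onto.

Now let $X$ be $\ell_p$ or $c_0$, and suppose that $T_A$ is not semi-Fredholm. Then $T_A$ is compact on some infinite dimensional subspace of $M_1$ [16, Proposition 2.c.4]. That subspace contains a subspace $Z$ with a bounded projection $P:X\to Z$ and an isomorphism $U$ of $Z$ onto $X$ [16, Proposition 2.a.2]. For $A':=A+\varepsilon UP$, the restriction
$$T_{A'}|_Z=T_A|_Z+\varepsilon RU$$
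is a compact perturbation of a surjection. So $\operatorname{ran}T_{A'}$ has finite codimension. $\square$

## 4. Asymptotically Hilbertian subspaces

A space $Z$ is *asymptotically Hilbertian* [9, 18] if there is a constant $C$ with the following property. For every $k$, some finite codimensional subspace of $Z$ has $d(H)\le C$ for all its subspaces $H$ of dimension at most $k$. Interlacing scales in such spaces to produce non-isomorphic subspaces is a known idea (see [1]). We use it to play a subspace of $X$ against a subspace of $X^*$.

We need an elementary estimate. If $F$ is finite dimensional and $F'\subset F$ has codimension at most $m$, then
$$d(F)\le(m+2)^2\,d(F').\tag{4.1}$$
Indeed, Auerbach's lemma in $F/F'$ gives at most $m$ biorthogonal pairs of unit vectors $f_i$ and unit functionals $\varphi_i$ such that $x':=x-\sum\varphi_i(x)f_i\in F'$ for all $x\in F$. Take a Euclidean norm on $F'$ with $\|\cdot\|\le|\cdot|\le d(F')\|\cdot\|$, and put $|x|^2:=|x'|^2+\sum\varphi_i(x)^2$. Then $\|x\|\le\sqrt{m+1}\,|x|$ and $|x|\le(m+2)\,d(F')\|x\|$.

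**Theorem 4.1.** *Suppose that $X$ has a subspace $Z$, and $X^*$ has a subspace $W$, each of which is reflexive, asymptotically Hilbertian and not Hilbertian. Then $X$ contains a persistent pair.*

**Proof.** Let $C$ be a constant that serves for both $Z$ and $W$, and put $Z_1:=Z$, $W_0:=W$. For $j=1,2,\dots$ we make four choices in turn. We write $F_{\le j}:=F_1+\dots+F_j$ and $G_{<j}:=G_1+\dots+G_{j-1}$.

(i) A finite dimensional $F_j\subset Z_j$ with $d(F_j)\ge j\,(j+2+\dim G_{<j})^2$.

(ii) A finite codimensional $W_j\subset W_{j-1}$ whose subspaces of dimension at most $(3j)^{\dim F_j}$ have $d\le C$, and such that $\|g\|\le2\|g+w\|$ for $g\in G_{<j}$, $w\in W_j$.

(iii) A finite dimensional $G_j\subset W_j$ with $d(G_j)\ge j\,(j+2+\dim F_{\le j})^2$.

(iv) A finite codimensional $Z_{j+1}\subset Z_j$ whose subspaces of dimension at most $(3j)^{\dim G_j}$ have $d\le C$, and such that $\|f\|\le2\|f+z\|$ for $f\in F_{\le j}$, $z\in Z_{j+1}$.

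Choices (i) and (iii) are possible because finite codimensional subspaces of $Z$ and $W$ are not Hilbertian. The norm inequalities in (ii) and (iv) are obtained by intersecting with the kernels of finitely many functionals that $\frac12$-norm the given finite dimensional space.

Let $M_1$ be the closed span of the $F_j$ and $V$ the closed span of the $G_j$. Both are separable and reflexive. The restriction map $R:X\to V^*$ is onto, since its adjoint is the inclusion of $V$ in $X^*$. Put $M_2:=\ker R$. By Lemma 2.3 it is enough to show that no $T_A$ is semi-Fredholm. We may assume $\|A\|\le1$.

Suppose that $\|T_Ax\|\ge c\|x\|$ on a finite codimensional $M'\subset M_1$, with $c>0$. Fix $j$ larger than $\operatorname{codim}M'$ and $8C/c$, and set
$$F':=\{x\in F_j\cap M':\langle g,Ax\rangle=0\text{ for all }g\in G_{<j}\}.$$
Its codimension in $F_j$ is at most $j+\dim G_{<j}$. So (i) and (4.1) give $d(F')\ge j$.

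By (ii), every $v$ in the algebraic span of the $G_i$ has the form $g+w$ with $g\in G_{<j}$, $w\in W_j$ and $\|w\|\le3\|v\|$. Hence each unit vector $x\in F'$ has a $w\in B_{W_j}$ with $\langle w,Ax\rangle\ge c/4$. Choose such a $w$ for each point of a $(1/j)$-net in the unit sphere of $F'$. The net can be taken with at most $(3j)^{\dim F_j}$ points, so the span $H$ of these functionals has $d(H)\le C$. Since $1/j\le c/8$,
$$\frac c8\|x\|\le\sup_{w\in B_H}\langle w,Ax\rangle\le\|x\|\qquad(x\in F').$$
Thus $F'$ embeds in $H^*$ with distortion at most $8/c$. This gives $d(F')\le8C/c<j$, a contradiction.

Finally, $T_A^*$ acts on $V^{**}=V$, with $\|T_A^*v\|=\sup\{\langle v,Ax\rangle:x\in B_{M_1}\}$. Apply the same argument with $G_j$, $F_{\le j}$, $Z_{j+1}$ in place of $F_j$, $G_{<j}$, $W_j$, using (iii) and (iv). It shows that $T_A^*$ is not bounded below on any finite codimensional subspace. $\square$

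Weak Hilbert spaces are reflexive and asymptotically Hilbertian, and their duals are weak Hilbert spaces [18]. So Theorem 4.1, with $Z=X$ and $W=X^*$, together with Proposition 3.1 proves Theorem 1.2(c).

## 5. Hilbertian sums

A space such as $\ell_2(\ell_4^n)$ repeats the same non-Euclidean piece in every finite codimensional subspace. To apply Theorem 4.1 to sums we must spread that defect over many scales.

We use sums of independent random vectors, as in the classical embeddings of Orlicz spaces into $L_p$ [4]. The closest result we know is that of de Rancourt and Kurka [19], who find non-Hilbertian asymptotically Hilbertian subspaces in certain Orlicz sequence spaces. The next lemma needs no lattice structure.

**Lemma 5.1.** *Let $E\neq\{0\}$ be a finite dimensional normed space and let $k\ge1$. Then for some $m$ there is a subspace $F$ of $\ell_2^m(E)$ such that $d(F)\ge\frac12\sqrt{d(E)}$, while $d(H)\le2$ for every $H\subset F$ of dimension at most $k$.*

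**Proof.** *Step 1: a family of seminorms.* For vectors $x_1,\dots,x_l\in E$, not all zero, and independent standard Gaussians $\gamma_i$, put
$$\Gamma:=\sum\gamma_ix_i,\qquad\alpha:=\sum\|x_i\|^2,\qquad\beta:=\mathbb E\|\Gamma\|^2.$$
Kwapień's theorem [15, 20] says that $d(E)$ is at most the product of the Gaussian type 2 and cotype 2 constants of $E$. That is, $d(E)^2\le\sup(\beta/\alpha)\cdot\sup(\alpha/\beta)$, the suprema being over all such families. We fix a family with
$$\max\{\alpha/\beta,\ \beta/\alpha\}\ge d(E)/2.\tag{5.1}$$

Let $\xi_1,\xi_2,\dots$ be independent, each equal to $\pm\sqrt l\,x_i$ with a uniformly random sign and index $i$. Then $\mathbb E\|\xi_j\|^2=\alpha$, and $\xi_j$ has the same covariance as $\Gamma$. Write $|z|$ for the Euclidean norm of $z\in\mathbb R^n$. Since $E$ is finite dimensional, there is a constant $K$, independent of $n$, with
$$\mathbb E\Big\|\sum z_j\xi_j\Big\|^2\le K^2|z|^2.\tag{5.2}$$
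For $0<\lambda\le1$, let $b_j$ be independent $\{0,1\}$-valued variables of mean $\lambda$, independent of the $\xi_j$. Define
$$S_\lambda z:=\lambda^{-1/2}\sum_{j=1}^n z_jb_j\xi_j,\qquad q_\lambda(z):=\big(\mathbb E\|S_\lambda z\|^2\big)^{1/2}.$$
Each $q_\lambda$ is a seminorm, and conditioning on the $b_j$ gives $q_\lambda(z)\le K|z|$.

*Step 2: sparse and flat vectors.* Put $\mu:=\min\{\alpha,\beta\}$ and $\eta:=\mu/10$. We claim that there is $\theta\in(0,1)$, independent of $n$ and $\lambda$, such that
$$\big|\,q_\lambda(u+v)^2-\alpha|u|^2-\beta|v|^2\,\big|\le\eta\tag{5.3}$$
whenever $u,v$ have disjoint supports, $|u+v|\le1$, $\lambda\,\#\operatorname{supp}u\le\theta$ and $\max_jv_j^2\le\theta\lambda$.

Let $s:=\#\operatorname{supp}u$, and let $\nu$ count the $j\in\operatorname{supp}u$ with $b_j=1$. Then
$$\mathbb E\big[\|S_\lambda u\|^2;\ \nu=1\big]=\alpha|u|^2(1-\lambda)^{s-1}.$$
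By (5.2), applied conditionally on the $b_j$,
$$\mathbb E\big[\|S_\lambda u\|^2;\ \nu\ge2\big]\le K^2\sum_ju_j^2\,\mathbb P(\nu\ge2\mid b_j=1)\le K^2\theta.$$
Hence $\big|q_\lambda(u)^2-\alpha|u|^2\big|\le(\alpha+K^2)\theta$.

Next, $q_\lambda(v)^2-\beta|v|^2\to0$ as $\theta\to0$, uniformly over the admissible $n,\lambda,v$. To see this, take any sequence of admissible data with $\theta\to0$, and pass to a subsequence with $|v|\to\rho$. The vector $S_\lambda v$ is a sum of independent symmetric vectors of norm $O(\sqrt\theta)$, and its covariance is that of $|v|\Gamma$. By Lindeberg's theorem it converges in law to $\rho\Gamma$. For a Euclidean norm on $E$ the second moments converge as well. So $\|S_\lambda v\|^2$ is uniformly integrable, and $q_\lambda(v)^2\to\rho^2\beta$.

Finally, in any normed space
$$\big|\,\|x+y\|^2-\|x\|^2-\|y\|^2\,\big|\le2\|x\|\,\|y\|.$$
The vectors $S_\lambda u$ and $S_\lambda v$ are independent, and $S_\lambda u$ vanishes outside an event of probability at most $\theta$. Therefore
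$$\big|q_\lambda(u+v)^2-q_\lambda(u)^2-q_\lambda(v)^2\big|\le2\,\mathbb E\|S_\lambda u\|\;\mathbb E\|S_\lambda v\|\le2K^2\sqrt\theta.$$
These three estimates give (5.3) for small $\theta$.

*Step 3: averaging over scales.* Choose an integer $L\ge10$ with $2K^2/\sqrt L\le\eta$. Put $\lambda_t:=(\theta^2/k)^t$ for $t=1,\dots,L$, and choose $n$ with $1/n\le\theta\lambda_L$. Let $F$ be $\mathbb R^n$ with
$$\|z\|_F^2:=\frac1L\sum_{t=1}^Lq_{\lambda_t}(z)^2.$$
The next step shows in particular that this is a norm. The random variables involved take finitely many values, so $F$ is isometric to a subspace of some $\ell_2^m(E)$.

*Step 4: small subspaces are nearly Euclidean.* Let $H\subset\mathbb R^n$ have dimension at most $k$. Let $P$ be the orthogonal projection onto $H$, and put $c_j:=|Pe_j|^2$. Then $\sum c_j\le k$, and $z_j^2\le c_j$ for every $z\in H$ with $|z|=1$. For each $t$ split the coordinates into
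$$I_t:=\{j:c_j\ge k\lambda_t/\theta\},\qquad J_t:=\{j:c_j\le\theta\lambda_t\},$$
and the remaining set $D_t$. These sets depend only on $H$. We have $\lambda_t\,\#I_t\le\theta$. The sets $D_t$ are pairwise disjoint, because $k\lambda_{t+1}/\theta=\theta\lambda_t$.

Let $z\in H$ with $|z|=1$, and let $u_t,v_t,w_t$ be its restrictions to $I_t,J_t,D_t$. Then $\sum_t|w_t|^2\le1$ and
$$\big|q_{\lambda_t}(z)^2-q_{\lambda_t}(u_t+v_t)^2\big|\le2K^2|w_t|.$$
Moreover, (5.3) applies to $u_t$ and $v_t$. Consequently the quadratic form
$$\Phi(z):=\frac1L\sum_{t=1}^L\big(\alpha|u_t|^2+\beta|v_t|^2\big)$$
satisfies
$$\big|\,\|z\|_F^2-\Phi(z)\,\big|\le\eta+\frac{2K^2}{\sqrt L}\le\frac{2\mu}{10},\qquad\Phi(z)\ge\mu\Big(1-\frac1L\Big)\ge\frac{9\mu}{10}.$$
So $\frac79\Phi\le\|\cdot\|_F^2\le\frac{11}9\Phi$ on $H$, and $d(H)\le2$.

*Step 5: the whole space is not.* We have $\|e_j\|_F^2=\alpha$ for each $j$. For any signs, (5.3) applies at every scale to $u=0$ and $v=n^{-1/2}\sum\pm e_j$. Hence
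$$0.9\,\beta n\le\Big\|\sum\pm e_j\Big\|_F^2\le1.1\,\beta n.$$
By the parallelogram identity, the average of the middle term over all signs lies between $d(F)^{-2}\alpha n$ and $d(F)^2\alpha n$. Thus $d(F)^2\ge0.9\max\{\alpha/\beta,\beta/\alpha\}$, which is at least $d(E)/4$ by (5.1). $\square$

**Theorem 5.2.** *Let $E_n$ be finite dimensional spaces with $\sup_nd(E_n)=\infty$. Then $(\bigoplus E_n)_{\ell_2}$ has an asymptotically Hilbertian subspace that is not Hilbertian.*

**Proof.** It suffices to find a constant $C$ with the following property. For every $j$ there are subspaces $F_j$, supported on finitely many and arbitrarily late coordinates, with $d(F_j)\ge j$ and with $d(H)\le C$ for all $H\subset F_j$ of dimension at most $j$.

Indeed, choose the $F_j$ with disjoint supports. Their span $(\bigoplus F_j)_{\ell_2}$ is not Hilbertian. A subspace of $(\bigoplus_{j\ge k}F_j)_{\ell_2}$ of dimension at most $k$ lies in the $\ell_2$-sum of its projections to the $F_j$, and so has $d\le C$.

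Put
$$h(k):=\limsup_{n\to\infty}\ \sup\{d(H):H\subset E_n,\ \dim H\le k\}.$$
If $h$ is bounded, take $C:=1+\sup h$ and let $F_j$ be a sufficiently late $E_n$ with $d(E_n)\ge j$.

If $h$ is unbounded, choose $k$ with $h(k)>16j^2$. Then infinitely many $E_n$ contain a subspace of dimension at most $k$ with $d>16j^2$. By compactness of the Banach–Mazur compacta, infinitely many of these subspaces are within distance $2$ of one of them, say $E$. So every $\ell_2^m(E)$ embeds with distortion at most $2$ into finitely many, arbitrarily late, coordinates. Lemma 5.1, applied to $E$ and the dimension $j$, now gives $F_j$ with $C=4$. $\square$

**Proof of Theorem 1.2(a) and (b).** The Hilbertian case is Proposition 3.1, so let $X$ be non-Hilbertian. By Theorems 4.1 and 5.2, it is enough to find in each of $X$ and $X^*$ a copy of a sum $(\bigoplus E_n)_{\ell_2}$ of finite dimensional spaces with $d(E_n)\to\infty$. Such sums are reflexive.

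In case (a), take the $E_n$ inside $E$ and inside $E^*$ respectively, using $X^*=\ell_2(E^*)$.

In case (b), choose finite dimensional $E_j\subset X$ and integers $n_1<n_2<\cdots$ inductively. We require that $d(E_j)\ge j$, that $E_j$ vanish on the first $n_j$ coordinates, and that the part of each $x\in E_j$ beyond coordinate $n_{j+1}$ have norm at most $2^{-j-2}\|x\|$. The closed span of the $E_j$ is then isomorphic to their $\ell_2$-sum. The dual $X^*$ is a quotient of an $\ell_2$-sum of finite dimensional spaces. By a theorem of Johnson and Zippin [10], every such quotient embeds in an $\ell_2$-sum of finite dimensional spaces. So the same argument applies to $X^*$. $\square$

## 6. Generalizations

### 6.1. Persistent pairs in other spaces

Lemma 2.3 covers the two remaining cases directly. The first includes the Kalton–Peck space [12].

**Proof of Theorem 1.2(d).** Let $X$ be separable and non-Hilbertian, with $H$ and $Y:=X/H$ Hilbertian. Take $M_1=M_2=H$ and let $R$ be the quotient map.

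Suppose that $T_A$ is bounded below on a finite codimensional $H'\subset H$. Let $P$ be a projection of $Y$ onto $T_AH'$. Then $(T_A|_{H'})^{-1}PRA$ projects $X$ onto $H'$. Since $X/H'$ is Hilbertian, so is $X$, a contradiction.

Suppose instead that $\operatorname{ran}T_A$ has finite codimension. As $H$ is Hilbertian, $T_A$ has a bounded right inverse $S$ on its range. Then $AS$ extends to a bounded right inverse of $R$, and $X\cong H\oplus Y$ is again Hilbertian.

So no $T_A$ is semi-Fredholm, and Lemma 2.3 applies. $\square$

**Proof of Theorem 1.3.** The first assertion is in Proposition 3.1. Let $X=L_p(0,1;E)$. If $p=2$, then $X\cong\ell_2(X)$ and Theorem 1.2(a) applies. If $p\ne2$, then $X$ contains a subspace $M_1\cong\ell_2$ and has $\ell_p$ as a quotient. Since $\ell_p$ contains no copy of $\ell_2$, every operator $\ell_2\to\ell_p$ with closed range has finite rank. Lemma 2.3 completes the proof. $\square$

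We do not have a description of all generically regular spaces. In particular, we do not know whether a generically regular space that contains a complemented copy of $\ell_2$ must be Hilbertian.

### 6.2. Persistent Hölder examples

The passage from indicator functions to powers of distance functions in [3, Section 6.2] preserves persistence. Here $\partial_c$ and $\partial_c^\infty$ are Clarke's generalized and singular generalized gradients.

**Example 6.1.** Let $(M_1,M_2)$ be persistent and let $A$ lie in the corresponding residual set. For $0<\gamma<1$ put
$$f_1:=\operatorname{dist}(\cdot,AM_1)^\gamma,\qquad f_2:=\operatorname{dist}(\cdot,M_2)^\gamma.$$
Both functions are $\gamma$-Hölder. They are invariant under translation by their respective subspaces. Hence $\partial_cf_1(0)$ and $\partial_c^\infty f_1(0)$ lie in $(AM_1)^\perp$, while $\partial_cf_2(0)$ and $\partial_c^\infty f_2(0)$ lie in $M_2^\perp$. In particular the qualification condition holds.

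If $x_1^*\in(AM_1)^\perp$ and $x_2^*\in M_2^\perp$, then for $x$ near $0$,
$$\langle x_1^*+x_2^*,x\rangle\le\|x_1^*\|\operatorname{dist}(x,AM_1)+\|x_2^*\|\operatorname{dist}(x,M_2)\le f_1(x)+f_2(x).$$
So the weak-star closed set $\partial_c(f_1+f_2)(0)$ contains the weak-star dense subspace $(AM_1)^\perp+M_2^\perp$. By Lemma 2.1(b) that subspace is proper, and therefore
$$\partial_c(f_1+f_2)(0)=X^*\not\subset\partial_cf_1(0)+\partial_cf_2(0).$$
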